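# Online Control Beats √T in Continuous Time: Minimax Regret for Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of controlling a known continuous-time linear system under adversarial disturbances and smooth convex costs. Let $k$ be the controllability index. Suppose that the cost gradient has $\alpha\ge1$ bounded derivatives and the disturbance has $\alpha-1$, in the Hölder sense. If $\alpha>k-\frac12$, the minimax regret is
$$\Theta\big(T^{(2k-1)/(2\alpha+2k-1)}\big).$$
This is polynomially smaller than the discrete-time rate $\sqrt T$, although we assume neither strong convexity nor forecasts. If $\alpha<k-\frac12$, the minimax regret is $\Theta(\sqrt T)$. At the boundary, our bounds differ by a factor $\sqrt{\log\log T}$. We also find the exact price of updating the policy infrequently, and the minimax rate for finite policy classes. The upper bound is attained by a deterministic sample-and-hold controller with $O(\log T)$ parameters. The lower bound holds for each system individually.

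## 1 Introduction

A deployed controller meets forces and objectives that its designer did not model. Online non-stochastic control lets an adversary choose them, and asks the controller to compete with the best fixed feedback law in hindsight. For convex costs in discrete time, the optimal regret has order $\sqrt T$ [2, 4].

Physical plants run in continuous time. Li, Dong, Chang, Wang and Zhang [1] brought the theory to this setting. For signals that vary regularly in time, they obtain regret $O(\sqrt T\log T)$ with a two-level controller. It samples the state rapidly, but revises its policy only about once per unit of time.

Their result recovers the discrete-time rate, but the discrete-time lower bound does not automatically carry over. That bound freezes the decision for a whole round while a fresh coin determines the cost. A continuous-time controller can react while the cost is still unfolding, limited by the inertia of the plant. We therefore ask:

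> *What is the best possible regret in continuous time, and how often must the policy be updated to attain it?*

We answer both questions for smooth convex costs. The rate depends on the smoothness $\alpha$ of the data and on the controllability index $k$, which counts the integrations between the input and the hardest state direction to move.

| Minimax regret | $\alpha=1$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|
| $k=1$ (velocity control) | $T^{1/3}$ | $T^{1/5}$ | $T^{1/7}$ |
| $k=2$ (force control) | $T^{1/2}$ | $T^{3/7}$ | $T^{1/3}$ |
| $k=3$ | $T^{1/2}$ | $T^{1/2}$ | $T^{5/11}$ |

The first column allows any bounded disturbance. The second corresponds to the disturbance assumption of [1]. For every system, the exponent tends to zero as $\alpha$ grows.

These rates require frequent updates. If $\alpha>k-\frac12$ and cost information is used once every $\tau\le1$ time units, the minimax regret gains an additional term of order $\sqrt T\,\tau^{\alpha-k+1/2}$. In particular, the slow update schedule of [1] forces regret $\Omega(\sqrt T)$ however smooth the data are.

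## 2 Related Works

**Online Control.** Agarwal et al. [2] obtain $\tilde O(\sqrt T)$ regret by combining disturbance-action policies with online convex optimization with memory [3]. Xu [4] reduces discrete-time control to learning with switching costs and obtains the minimax rate $\sqrt{T\log N}$ for $N$ policies. Faster rates are known under curvature assumptions [5, 6, 7] and with accurate external forecasts [8]. The bound in [8] depends on the forecast error over the memory of the closed loop. Our assumptions do not make that error small, since the memory does not shrink with the sampling period.

**Learning in Continuous Time.** The closest work is [1]. Basei et al. [9] treat the different problem of unknown dynamics with quadratic costs and Brownian noise. When there is no plant, continuous-time dual averaging has bounded regret [10]. Abdelraouf, Piliouras and Shamma [11] show that a payoff lag destroys this property for replicator dynamics. We quantify the loss caused by a linear plant, over all algorithms.

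**Techniques.** We use the potential argument of [10], the nominal-state parametrization of [12], Brunovský's normal form [13], and gamma filters [14]. Compensating for parameter motion through its derivatives goes back to Morse's high-order tuners [15]. Extrapolating gradients is a form of optimism [16]. Our induction on the learner's own smoothness resembles that of Daskalakis, Fishelson and Golowich [17]. The half-integer threshold reflects the Hölder regularity of martingales, as in Vovk's work on continuous-time trading [18].

## 3 Problem Setting

### 3.1 Continuous-time Linear Systems

The state $x_t\in\mathbb R^{d_x}$ and input $u_t\in\mathbb R^{d_u}$ obey
$$\dot x_t=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $A$ and $B\ne0$ are known. A solution $z=(x,u)$ is a *trajectory*. A solution with $w=0$ is an *undisturbed trajectory*. The cost of a trajectory is $J_T=\int_0^Tc_t(z_t)\,dt$.

Let $\mathcal R$ be the reachable subspace. The *controllability index* $k$ is the least integer for which the columns of $B,AB,\dots,A^{k-1}B$ span $\mathcal R$.

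### 3.2 Update Period and Sampling Period

A controller has *update period* $\tau\in(0,1]$ if its input on $[0,t]$ is determined by its random seed, the disturbance on $[0,t]$, and the functions $c_s$ with $s\le\tau\lfloor t/\tau\rfloor$. For $\tau=0$, it may use all $c_s$ with $s\le t$. We require $\mathbb E\int_0^T\|u_t\|^2dt<\infty$. Our lower bounds apply to all such controllers.

A controller has *sampling period* $h$ if it learns about the disturbance only by reading the state at multiples of $h$, and holds its input between readings. Our algorithm has this form, as does that of [1].

### 3.3 Assumptions

Write $\|f\|_0$ for the supremum norm. For $\beta>0$ and $r=\lceil\beta\rceil-1$, set
$$\|f\|_\beta=\sum_{j=0}^r\|D^jf\|_0+\sup_{s\ne t}\frac{\|D^rf(s)-D^rf(t)\|}{\|s-t\|^{\beta-r}}.$$
Fix a real number $\alpha\ge1$ and constants $W,G>0$.

**Assumption 1.** On $[0,T]$, the disturbance satisfies $\|w\|_{\alpha-1}\le W$.

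**Assumption 2.** The cost $c_t(z)$ is continuous in $(t,z)$, and convex and differentiable in $z$. For each $D\ge1$, the map $(t,z)\mapsto\nabla c_t(z)$ has $\|\cdot\|_\alpha$-norm at most $GD$ on $[0,T]\times\{\|z\|\le D\}$.

Linear costs and singular convex quadratics with $C^\alpha$ coefficients are included.

### 3.4 Strongly Stable Policy

Let $F_K=A-BK$. The benchmark is a set $\mathcal K$ of feedback laws $u=-Kx$ satisfying
$$\|K\|\le\kappa,\qquad \|e^{F_Kt}\|\le\kappa^2e^{-\gamma t}\quad(t\ge0).$$
The $(\kappa,\gamma)$-strongly stable class of [1] is such a set. We fix a known $K_0\in\mathcal K$ and write $F_0=F_{K_0}$.

For lower bounds against $\mathcal K$, we assume that $K_0$ is an interior point. This holds for the class of [1] whenever $K_0$ is strongly stable with strictly better parameters.

### 3.5 Regret Formulation

The regret of a controller $\mathcal A$ is
$$\mathrm{Regret}(\mathcal A)=J_T(\mathcal A)-\inf_{K\in\mathcal K}J_T(K).$$
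Disturbances and costs are fixed before play. Positive constants $c,C$ may change between lines. They depend only on $A,B,\mathcal K,K_0,\alpha,G,W$.

## 4 Algorithm Design

The design has three steps. We represent benchmark policies by constant parameters. We then turn each smooth parameter path into an exact trajectory, whose cost depends on the parameter and its first $k$ derivatives. Finally, we run dual averaging on an extrapolation of the Euler–Lagrange derivative of that cost.

Let $z^0=(x^0,-K_0x^0)$ be the trajectory of $K_0$, and let $\Pi(x,u)=u+K_0x$. For an input $v$, define the undisturbed trajectory
$$\mathcal Gv=(e,v-K_0e),\qquad \dot e=F_0e+Bv,\quad e_0=0.$$
Let $(Sf)(t)=\int_0^t\mu e^{-\mu(t-s)}f(s)\,ds$. The constants $\mu,R>0$ and $\lambda\in(0,1)$ are fixed in Appendix D.

**Definition 1 (Features and potential).** Let $H=\lceil\ln T/\ln(1/\lambda)\rceil$. For a list $\theta=(\theta_0,\dots,\theta_H)$ of $d_u\times d_x$ matrices, with the Euclidean norm, define
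$$\Phi_t\theta=\mathcal G\Big(R\sum_{j=0}^H\lambda^j\theta_jS^jx^0\Big)(t).$$
On the dual space, define $\Psi(\xi)=\sqrt{1+\|\xi\|^2}$.

Brunovský's theorem [13] gives integers $k=k_1\ge\dots\ge k_{d_u}\ge0$ and linear coordinates $(Y_{i,j})_{0\le j\le k_i}$ on $\mathcal R\times\mathbb R^{d_u}$ with the following properties. Those with $j<k_i$ are coordinates for $x$ alone, and the undisturbed dynamics are equivalent to
$$\dot Y_{i,j}=Y_{i,j+1}\qquad(j<k_i).$$
Define linear maps $E_0,\dots,E_k$ by $(E_aY)_{i,j}=\binom jaY_{i,j-a}$, with value zero when $a>j$. Extend them linearly to the whole space, keeping $E_0=I$.

**Definition 2 (Ideal trajectory).** For a smooth parameter path $\theta_t$, set
$$\zeta_t=z_t^0+\sum_{a=0}^kE_a\Phi_t\theta_t^{(a)}.$$

This is an exact trajectory. Indeed, if $Y$ is an undisturbed trajectory and $f$ is a smooth scalar function, Leibniz's rule shows that $\sum_af^{(a)}E_aY$ has coordinates $(fY_{i,0})^{(j)}$. These obey the same dynamics and have zero initial state. Apply this to each coordinate of $\theta$.

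Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[\frac12,T-\frac12]$ and equal to one on $[1,T-1]$, with derivative bounds independent of $T$. The partial gradients of the ideal cost, cut off at the ends, are
$$b_a(t)=\chi(t)\,\Phi_t^\top E_a^\top\nabla c_t(\zeta_t).$$
The algorithm forms sampled versions $\tilde b_a$. Both are zero outside $[0,T]$.

**Definition 3 (Extrapolated dual averaging).** Let $m=\lceil\alpha\rceil$, and let $\psi$ be a smooth probability density supported in $[1,2]$. Put
$$\varphi(t)=\sum_{j=1}^{2m}(-1)^{j+1}\binom{2m}{j}\frac{\psi(t/j)}j,\qquad \varphi_\epsilon(t)=\frac{\varphi(t/\epsilon)}\epsilon.$$
Starting from $\xi_t=0$ for $t\le0$, define
$$\dot\xi=-\eta\sum_{a=0}^k(-1)^a(\varphi_\epsilon*\tilde b_a)^{(a)},\qquad \theta_t=\nabla\Psi(\xi_t).\tag{1}$$

The kernel $\varphi_\epsilon$ is supported in $[\epsilon,4m\epsilon]$. Hence $\xi_t$ and its derivatives are known linear combinations of samples taken by time $t-\epsilon$. The rule respects any update period $\tau\le\epsilon$.

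---

**Algorithm 1: Euler–Lagrange online control**

**Input:** horizon $T$, sampling period $h$, scale $\epsilon$, step size $\eta$.

For each sampling time $t=0,h,2h,\dots$ before $T$:

1. Read $x_t$. On $[t,t+h)$ set $\tilde x^0=x_t-e_t$, where $e$ is the state component of $\mathcal Gv$. Compute $\tilde\Phi_t$ from Definition 1, with $\tilde x^0$ in place of $x^0$.
2. Compute $\theta_t,\dots,\theta_t^{(k)}$ from (1).
3. On $[t,t+h)$ set $v=\Pi\sum_aE_a\tilde\Phi_t\theta_t^{(a)}$ and apply $u=-K_0x_t+v$.
4. Once $c_t$ is available, set $\tilde b_a=\chi(t)\tilde\Phi_t^\top E_a^\top\nabla c_t(x_t,u_t)$ on $[t,t+h)$.

---

## 5 Main Result

Define
$$\nu=\max\{\alpha-k+\tfrac12,0\},\qquad \rho(T,\tau)=\sqrt T\,\max\big\{\tau,T^{-1/(2\alpha+2k-1)}\big\}^{\nu}.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $h_0,T_0>0$ such that the following hold for all $T\ge T_0$ and $\tau\in[0,1]$.*

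*(a) For every $h\in(0,h_0]$, Algorithm 1, tuned as in (3) below, has update period $\tau$ and satisfies*
$$\mathrm{Regret}\le C\big(\rho(T,\tau)+Th\big).$$

*(b) If $\alpha\ne k-\frac12$, every controller with update period $\tau$ has expected regret at least $c\,\rho(T,\tau)$ on some instance. If $\alpha=k-\frac12$, the same holds with $c\sqrt{T/\log\log T}$.*

Taking $h\le\rho(T,\tau)/T$ absorbs the sampling term, so finitely many interactions attain the rate $\rho$. For $\nu>0$, we have $\rho(T,0)=T^{(2k-1)/(2\alpha+2k-1)}$. Attaining this rate is possible exactly when $\tau=O(T^{-1/(2\alpha+2k-1)})$.

The benchmark need not be linear.

**Theorem 2.** *Replace $\mathcal K$ by $N\ge2$ policies whose trajectories satisfy $\|z^n\|_\alpha\le Z$ and whose current values are available at the sampling times. Let $\Lambda=\log_2N$ and $T\ge T_0\Lambda$. A variant of Algorithm 1 has regret at most*
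$$C\big(\Lambda\rho(T/\Lambda,\tau)+Th\big).$$
*If $\alpha\ne k-\frac12$, some such class forces expected regret $c\Lambda\rho(T/\Lambda,\tau)$ on every controller with update period $\tau$. The constants may depend on $Z>0$, but not on $N$.*

Regularity in time alone does not give these rates, and neither does regularity of the costs alone.

**Proposition 3.** *Let $\tau=0$.*

*(a) Convex costs that are Lipschitz in $z$ can force regret $\Omega(\sqrt T)$, even when $w$ is constant and time enters only through an affine term whose coefficients have bounded derivatives of every order.*

*(b) Append one stable, uncontrolled state to the system, and let $\alpha\ne k-\frac12$. Disturbances satisfying Assumption 1 then force regret $\Omega(\rho(T,0))$, even if Assumption 2 is imposed with any larger fixed order.*

**Challenge and Proof Sketch.** Consider $\dot y=u$ with cost $q(t)y+u^2$ and $|q|\le1$. The rule $u=-\eta q$ has regret $O(1/\eta+\eta^2T)$ against bounded constant positions. This gives $T^{1/3}$. The usual term $\eta T$ is absent because the decision is never frozen.

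A general plant cannot follow such a gradient flow, since the parameter needs $k$ derivatives. Smoothing the gradients at scale $\epsilon$ supplies them but introduces a lag. Moreover, the gradients are evaluated on the learner's own trajectory, so their regularity is not given in advance.

We show that the closed loop remains $C^\alpha$ whenever $\eta\le c_0\epsilon^{2k-1}$. The extrapolation error is then integrated against a $C^\alpha$ signal. Its effect has order $T\epsilon^{2\alpha}$, although its pointwise size can be $\epsilon^\alpha$. Balancing $\epsilon^{1-2k}$ against $T\epsilon^{2\alpha}$ gives the rate.

For the lower bound, a fresh sign appears every $\epsilon$ time units. The benchmark gains order $\sqrt T\epsilon^\nu$ from the sum of the signs. A controller can exploit a sign only by moving $k$ integrators within time $\epsilon$, and a quadratic penalty limits that gain.

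## 6 Conclusion, Limitations and Future Directions

For smooth convex costs, continuous-time control can be polynomially easier than the discrete-time theory suggests. The exponent is determined by the smoothness of the data, the controllability index and the update period.

Our cost assumption requires more smoothness than that of [1], and Proposition 3(a) shows that some strengthening is necessary. The algorithm knows the dynamics and the smoothness parameters. We have not optimized the sampling term $Th$ or the system-dependent constants. The factor $\sqrt{\log\log T}$ at $\alpha=k-\frac12$ remains open, as does adaptation to unknown $\alpha$.

## References

[1] J. Li, J. Dong, C. Chang, B. Wang, J. Zhang. Online control with adversarial disturbance for continuous-time linear systems. NeurIPS 2024; arXiv:2306.01952.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML 2019.

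[3] O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS 2015.

[4] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029.

[5] D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. ICML 2020.

[6] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS 2020.

[7] D. Muthirayan, J. Yuan, P. Khargonekar. Adaptive gradient online control. arXiv:2103.08753.

[8] N. Mhaisen, G. Iosifidis. Optimistic online non-stochastic control via FTRL. arXiv:2404.03309.

[9] M. Basei, X. Guo, A. Hu, Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. JMLR, 2022.

[10] J. Kwon, P. Mertikopoulos. A continuous-time approach to online optimization. arXiv:1401.6956.

[11] H. Abdelraouf, G. Piliouras, J. Shamma. Passivity, no-regret, and convergent learning in contractive games. arXiv:2503.22850.

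[12] M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. COLT 2020.

[13] P. Brunovský. A classification of linear controllable systems. Kybernetika, 1970.

[14] B. de Vries, J. Principe. The gamma model: a new neural model for temporal processing. Neural Networks, 1992.

[15] A. S. Morse. High-order parameter tuners for the adaptive control of linear and nonlinear systems. In *Systems, Models and Feedback*, 1992.

[16] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT 2013.

[17] C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS 2021.

[18] V. Vovk. Continuous-time trading and the emergence of volatility. Electronic Communications in Probability, 2008.

## Appendix

We use the following standard facts on convex domains. Higher Hölder norms control lower ones, and $\|fg\|_\beta\le C\|f\|_\beta\|g\|_\beta$. For a curve $f$ and $\beta\ge1$, the norm $\|F\circ f\|_\beta$ is bounded in terms of $\|F\|_\beta$ and $\|\dot f\|_{\beta-1}$. These follow from the product and chain rules. With operator norms on derivatives, their constants do not depend on dimension.

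## A Proof of the Main Results

The lemmas used here are stated in Appendix B.

### A.1 Upper bounds

For Theorem 1, put $\Lambda=1$. For Theorem 2, give $\theta\in\mathbb R^N$ the $\ell_1$ norm and $\xi$ the $\ell_\infty$ norm, and replace Definition 1 by
$$\Phi_t\theta=\sum_n\theta_n(z_t^n-z_t^0),\qquad \Psi(\xi)=\ln\sum_ne^{\xi_n}.$$
Here $\tilde\Phi$ uses the held samples of $z^n$ and the estimate $(\tilde x^0,-K_0\tilde x^0)$ of $z^0$. The following argument covers both cases.

Assume the parameter conditions of Lemma 4. Fix a benchmark trajectory $z^\pi$ and its parameter $\theta^*$ from Lemma 5. Put $z^*=z^0+\Phi\theta^*$ and $f=\theta-\theta^*$. Then $\zeta-z^*=\sum_aE_a\Phi f^{(a)}$.

Both trajectories are bounded, and $\chi=1$ outside a subset of $[0,T]$ of length two. Convexity therefore gives
$$\int_0^T\big(c_t(\zeta_t)-c_t(z_t^*)\big)dt\le C+\sum_a\int_{\mathbb R}\langle b_a,f^{(a)}\rangle.$$
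The regret against $z^\pi$ is thus at most $C+R_0+R_1+R_2+R_3$, where
$$\begin{aligned}
R_0&=\int_0^T\big(c_t(z_t)-c_t(\zeta_t)\big)dt,&
R_1&=\sum_a\int_{\mathbb R}\langle b_a-\varphi_\epsilon*\tilde b_a,f^{(a)}\rangle,\\
R_2&=\sum_a\int_{\mathbb R}\langle\varphi_\epsilon*\tilde b_a,f^{(a)}\rangle,&
R_3&=\int_0^T\big(c_t(z_t^*)-c_t(z_t^\pi)\big)dt.
\end{aligned}$$

The sampling error satisfies $R_0\le CTh$ by Lemma 4. The approximation error satisfies $R_3\le C$ by Lemma 5.

In the extrapolation error $R_1$, replacing $\tilde b_a$ by $b_a$ changes the value by at most $CTh$. Lemma 4 gives $\|b_a\|_\alpha\le C$ and $\|f^{(a+1)}\|_{\alpha-1}\le C\eta\epsilon^{1-2k}$ for $0\le a\le k$. By Lemma 6,
$$R_1\le CT\eta\epsilon^{2\alpha-2k+1}+CTh.$$

For the learning error $R_2$, integrate by parts. Each $\varphi_\epsilon*\tilde b_a$ is smooth and compactly supported, so there are no boundary terms and $\xi$ is eventually constant. By (1) and Lemma 5,
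$$R_2=-\frac1\eta\int\langle\dot\xi,\nabla\Psi(\xi)-\theta^*\rangle
=\frac{\Psi(0)-\Psi(\xi_\infty)+\langle\xi_\infty,\theta^*\rangle}{\eta}\le\frac\Lambda\eta.$$
Altogether,
$$\mathrm{Regret}\le\frac\Lambda\eta+CT\eta\epsilon^{2\alpha-2k+1}+CTh+C.\tag{2}$$

Choose
$$\epsilon=\begin{cases}1,&\nu=0,\\ \max\{\tau,\ h^{1/\alpha},\ (\Lambda/T)^{1/(2\alpha+2k-1)}\},&\nu>0,\end{cases}
\qquad \eta=c_0\sqrt{\Lambda/T}\,\epsilon^{-\nu}.\tag{3}$$
In both cases $\sqrt{\Lambda/T}\le\epsilon^{\nu+2k-1}$, so the conditions of Lemma 4 hold. The first two terms of (2) are at most $C\sqrt{\Lambda T}\epsilon^\nu$.

If $\nu>0$ and $\epsilon=h^{1/\alpha}$, then $\sqrt{\Lambda T}\epsilon^\nu\le T\epsilon^{2\alpha}=Th^2$. Otherwise it equals $\Lambda\rho(T/\Lambda,\tau)$. Since $\rho\ge1$, both upper bounds follow. ∎

### A.2 Lower bounds

**The instance.** Fix a constant disturbance with $\|w\|=W/2$. Put $\bar x=-F_0^{-1}w\ne0$ and $\bar z=(\bar x,-K_0\bar x)$.

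Write the Brunovský coordinate $Y_{1,0}$ as $\ell^\top x$, extended linearly outside $\mathcal R$. Its first $k-1$ derivatives do not involve the input, so $\ell^\top A^jB=0$ for $j\le k-2$. Define the affine functions
$$y(z)=\ell^\top(x-\bar x),\qquad p(z)=\ell^\top A^{k-1}(Ax+Bu+w).$$
Along every trajectory, $y^{(j)}=\ell^\top A^j(x-\bar x)$ for $j<k$, and $y^{(k)}=p$.

Let $\epsilon_0=T^{-1/(2\nu+4k-2)}$ and $\epsilon=\max\{\tau,\epsilon_0\}$. Then $\sqrt T\epsilon^\nu=\rho(T,\tau)$, which we abbreviate to $\rho$. Take $q,g,g_0$ from Lemma 7 with $\delta=\delta_0/L$, where $\delta_0\le1$ is a small constant. Set
$$c_t(z)=g_0(t)y(z)+(-1)^kg(t)p(z)+p(z)^2.\tag{4}$$
A fixed positive multiple of this cost satisfies Assumption 2 for every outcome. That multiple only changes the final constant. Integration by parts gives, for every trajectory,
$$J_T=\int_0^Tqy+\int_0^T(y^{(k)})^2.\tag{5}$$

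**The benchmark's cost.** Let $z_e=(x_e,u_e)$ have $Y_{1,0}=1$ and all other Brunovský coordinates zero. Then $Ax_e+Bu_e=0$. The points $z_\pm=(x_\pm,u_\pm)=\bar z\pm y_0z_e$ are therefore equilibria, with $y=\pm y_0$ and $p=0$.

For a small constant $y_0>0$, the gains
$$K_\pm=K_0\mp y_0(u_e+K_0x_e)\,x_\pm^\top/\|x_\pm\|^2$$
belong to $\mathcal K$ and satisfy $-K_\pm x_\pm=u_\pm$. Their trajectories converge exponentially to $z_\pm$. Since the gradient of (4) is bounded on bounded sets and $\int g_0=\int q$,
$$J_T(K_\pm)\le\pm y_0\int_0^Tq+C.$$
Lemma 7(i) yields
$$\mathbb E\inf_{K\in\mathcal K}J_T(K)\le-c\delta\rho+C.\tag{6}$$

**The controller's cost.** Condition on the controller's seed. If $\epsilon=\tau$, its trajectory on the block $I_i$ is independent of the fresh sign $s_i$, given the earlier signs. Thus $\mathbb E\int_{I_i}qy=0$, and (5) gives $\mathbb EJ_T\ge0$.

Otherwise $\epsilon=\epsilon_0$. Let $P_i$ be the Taylor polynomial of $y$ of degree $k-1$ at time $i\epsilon$. It is determined by $x_{i\epsilon}$, hence by the earlier signs. Therefore $\mathbb E\int_{I_i}qP_i=0$.

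Put $V_i=\|y^{(k)}\|_{L^2(I_i)}$. Taylor's formula and Cauchy–Schwarz give $|y-P_i|\le\epsilon^{k-1/2}V_i$ on $I_i$. Also, $\int_{I_i}|q|\le\delta\epsilon^{\nu+1/2}$. Hence
$$\int_{I_i}q(y-P_i)+V_i^2\ge-\delta\epsilon^{\nu+k}V_i+V_i^2\ge-\tfrac14\delta^2\epsilon^{2\nu+2k}.$$
Summing over at most $T/\epsilon$ blocks gives
$$\mathbb EJ_T\ge-\tfrac14\delta^2T\epsilon_0^{2\nu+2k-1}=-\tfrac14\delta^2\rho.\tag{7}$$

In both cases the expected regret is at least $(c\delta-\delta^2/4)\rho-C$. For small $\delta_0$ and large $T$, this is at least $c\rho/L$. One of the finitely many sign sequences has expected regret at least this average. This proves Theorem 1(b). ∎

**Finite classes.** Use the same costs with $w=0$, $\bar x=0$ and $\epsilon_0=(T/\Lambda)^{-1/(2\nu+4k-2)}$. The argument for (7) gives $\mathbb EJ_T\ge-\frac14\delta^2\Lambda\rho(T/\Lambda,\tau)$.

Divide the blocks into $\lfloor\Lambda\rfloor$ consecutive segments of nearly equal length. For each assignment of signs to segments, choose a smooth function $y$ that vanishes near the segment endpoints and outside the segments. On each segment, let it equal $y_0$ times the assigned sign, except within distance one of the endpoints. Use the same transition shape throughout.

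Setting $Y_{1,j}=y^{(j)}$ and all other chains to zero defines an open-loop policy. There are at most $N$ such policies, and we repeat some if needed. For small $y_0$, their trajectories have $\|\cdot\|_\alpha\le Z$. They reveal nothing about the costs.

By Lemma 7(iii) and integration by parts, each transition changes (5) by at most $C$. Applying Lemma 7(i) to every segment shows that the best policy has expected cost at most
$$-c\delta\Lambda\rho(T/\Lambda,\tau)+C\Lambda.$$
Taking $\delta_0$ small and $T/\Lambda$ large completes the proof of Theorem 2. ∎

**Proof of Proposition 3.** For (a), apply Lemma 7 with $\alpha=k$ and $\epsilon=1$, and replace $p^2$ in (4) by $|p|$. Every derivative of $q$, $g_0$ and $g$ is bounded independently of $T$. Taylor's formula gives $|y-P_i|\le\int_{I_i}|y^{(k)}|$. Since $\int_{I_i}|q|\le\delta\le1$, every controller has $\mathbb EJ_T\ge0$. Bound (6) still holds, with $\sqrt T$ in place of $\rho$.

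For (b), append the state $\dot x'=-\gamma x'+w'$ and extend the benchmark gains by zero. Choose $w'=\dot g+\gamma g$, so that $x'=g$. Assumption 1 holds for small $\delta_0$. Use the convex cost
$$g_0(t)y(z)+\big(p(z)+(-1)^kx'/2\big)^2.$$
All derivatives of $g_0$ are bounded, so after rescaling this cost satisfies Assumption 2 at any fixed order. Along every trajectory it exceeds (4) by the same amount $g^2/4$. Information up to time $i\epsilon$ still involves only earlier signs, so the regret bound is unchanged. ∎

## B Key Lemmas

The first lemma shows that the learner preserves the regularity of its own gradients.

**Lemma 4.** *There are $h_0,c_0>0$ such that, if $h\le h_0$, $\max\{\tau,h^{1/\alpha}\}\le\epsilon\le1$ and $\eta\le c_0\epsilon^{2k-1}$, then for $0\le a\le k$,*
$$\|\theta^{(a)}\|_\alpha+\|\zeta\|_\alpha+\|b_a\|_\alpha\le C,\qquad \|\dot\theta\|_{\alpha+k-1}\le C\eta\epsilon^{1-2k},$$
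$$\|z-\zeta\|_0+\|\tilde b_a-b_a\|_0\le Ch.$$

The next lemma concerns the features and potential, and does not depend on the algorithm's behavior.

**Lemma 5.** *Both choices of $(\Phi,\Psi)$ have the following properties.*

1. *Each $\Phi\theta$ is an undisturbed trajectory, and $\|z^0\|_\alpha+\|\Phi\|_\alpha\le C$.*
2. *On every interval $[0,t]$, we have $\|\tilde\Phi-\Phi\|_0\le C(h+\|\tilde x^0-x^0\|_0)$.*
3. *We have $\Psi(0)\le\Lambda$ and $\|D^j\Psi\|_0\le C_j$ for $j\ge1$, with $C_j$ independent of dimension.*
4. *Each benchmark trajectory $z^\pi$ has a parameter $\theta^*$ with $\|\theta^*\|\le1$, $\langle\xi,\theta^*\rangle\le\Psi(\xi)$ for all $\xi$, and $\|z^\pi-z^0-\Phi\theta^*\|_0\le C/T$.*

Extrapolation has twice its pointwise order when tested against a regular signal.

**Lemma 6.** *If $b$ is supported in $[0,T]$, $T\ge1$ and $\epsilon\le1$, then*
$$\Big|\int_{\mathbb R}\langle b-\varphi_\epsilon*b,f\rangle\Big|\le CT\epsilon^{2\alpha}\|b\|_\alpha\|\dot f\|_{\alpha-1}.$$

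The last lemma builds an unpredictable signal from coefficients that are regular for every outcome.

**Lemma 7.** *Let $T\ge16$, $1/T\le\epsilon\le1$ and $\delta>0$. For $0\le i<\lfloor(T-1)/\epsilon\rfloor$, let $I_i=[i\epsilon,(i+1)\epsilon]$ and let $s_i$ be independent uniform signs. There are $\iota_i\in\{0,1\}$, each determined by the earlier signs, such that*
$$q(t)=\delta\epsilon^{\nu-1/2}\sum_i\iota_is_i\,\psi(t/\epsilon-i+1)$$
*has the following properties.*

*(i) For every union $U$ of consecutive blocks, $\mathbb E|\int_Uq|\ge c\delta\epsilon^\nu\sqrt{|U|}$.*

*(ii) We have $q=g^{(k)}+g_0$, where $g,g_0$ are smooth, supported in $[0,T]$, and causal functions of $q$.*

*(iii) For every outcome, $\|g\|_\alpha\le CL\delta$, $\|g_0\|_j\le C_jL\delta$ for every $j$, and $|\int_s^tq|\le CL\delta$ whenever $|t-s|\le1$.*

*Here $L\ge1$ is a constant if $\alpha\ne k-\frac12$, and $L=C\sqrt{\log\log T}$ otherwise.*

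## C The Evolution of the State: Proof of Lemma 4

We prove by induction, in time steps of length $\epsilon$, that
$$\|\dot\xi\|_{\alpha+k-1}\le1\quad\text{on }(-\infty,t].\tag{8}$$
This holds at $t=0$. Assume it at $t$. In Steps 1 and 2, norms are taken up to time $t$, and trajectories are restricted to $[0,T]$. No constant depends on $t$ or $c_0$.

**Step 1: the ideal trajectory.** Lemma 5(3) bounds $\theta$. Since $\dot\theta=D^2\Psi(\xi)\dot\xi$, it also gives, with (8),
$$\|\dot\theta\|_{\alpha+k-1}\le C\|\dot\xi\|_{\alpha+k-1}.\tag{9}$$
Thus $\|\theta^{(a)}\|_\alpha\le C$ for $a\le k$. Lemma 5(1) gives $\|\zeta\|_\alpha\le C$. Assumption 2 and the composition rule then give $\|b_a\|_\alpha\le C$. The cutoff $\chi$ makes this bound valid across $0$ and $T$.

**Step 2: sampling.** Put $\bar s=h\lfloor s/h\rfloor$ and $\omega=\sup_s\|x_s-x_{\bar s}\|$. This is finite because only finitely many inputs are applied. The actual state satisfies
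$$\dot x_s=F_0x_s+Bv_s+w_s+BK_0(x_s-x_{\bar s}).\tag{10}$$
Stability of $F_0$ gives $\|x-e-x^0\|_0\le C\omega$. Since $x^0$ is Lipschitz, Lemma 5(2) yields
$$\|\tilde x^0-x^0\|_0+\|\tilde\Phi-\Phi\|_0\le C(\omega+h).$$
The function $\Pi\zeta=\Pi\sum_aE_a\Phi\theta^{(a)}$ is Lipschitz by Step 1. Hence $\|v-\Pi\zeta\|_0\le C(\omega+h)$.

The state component of $\zeta$ solves $\dot x=F_0x+B\Pi\zeta+w$. Subtracting this from (10), and using $u_s=v_s-K_0x_{\bar s}$, gives
$$\|z-\zeta\|_0\le C(\omega+h).$$
It follows that $\|\dot x\|_0\le C(1+\omega)$, so $\omega\le Ch(1+\omega)$. For a small enough $h_0\le\frac12$, this implies $\omega\le Ch$.

All the preceding errors are therefore $O(h)$. The cost gradient is Lipschitz on bounded sets and $b_a$ is Lipschitz, so also $\|\tilde b_a-b_a\|_0\le Ch$.

**Step 3: advancing time.** Up to time $t+\epsilon$, the convolution in (1) uses only values up to time $t$. Since $\|\varphi_\epsilon^{(j)}\|_{L^1}\le C_j\epsilon^{-j}$, on this longer interval we have
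$$\|(\varphi_\epsilon*b_a)^{(j)}\|_\alpha\le C_j\epsilon^{-j},\qquad
\|(\varphi_\epsilon*(\tilde b_a-b_a))^{(j)}\|_\alpha\le C_jh\epsilon^{-j-\alpha}\le C_j\epsilon^{-j}.$$
For fractional $\alpha$, the second estimate follows by interpolating the bounds on consecutive integer derivatives.

To bound $\|\dot\xi\|_{\alpha+k-1}$, we need $j\le a+k-1\le2k-1$. Thus
$$\|\dot\xi\|_{\alpha+k-1}\le C\eta\epsilon^{1-2k}\quad\text{on }(-\infty,t+\epsilon].$$
Taking $c_0\le1/C$ closes the induction. This estimate, (9) and Steps 1–2 give all the claims. ∎

## D Proof of Lemma 5

**Regularity.** The signal $x^0$ is bounded by stability, and $S$ is a contraction in the supremum norm. Moreover,
$$\dot x^0=F_0x^0+w,\qquad (S^jx^0)'=\mu(S^{j-1}x^0-S^jx^0)\quad(j\ge1).$$
Thus $n_\beta=\sup_{j\ge0}\|S^jx^0\|_\beta$ satisfies $n_{\beta+1}\le C(1+n_\beta)$ for $0\le\beta\le\alpha-1$. The case $\beta=0$ bounds all orders up to one, and iteration gives $n_\alpha\le C$.

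The same argument gives $\|\mathcal Gv\|_\alpha\le C\|v\|_\alpha$. Summing the weights $\lambda^j$ proves (1). The corresponding supremum-norm bounds and linearity prove (2). For a finite class, (1) and (2) follow from $\|z^n\|_\alpha\le Z$ and the choice of the $\ell_1$ norm.

**Potentials.** The function $\sqrt{1+\|\xi\|^2}$ is the Euclidean norm evaluated at $(1,\xi)$. By homogeneity, its $j$th derivative has norm at most $C_j\|(1,\xi)\|^{1-j}$. The constant is independent of dimension, because one evaluation involves only a subspace of dimension $j+1$.

For log-sum-exp, $D^j\Psi(\xi)[v_1,\dots,v_j]$ is the joint cumulant of the coordinates of $v_1,\dots,v_j$ under the distribution $\nabla\Psi(\xi)$. Its absolute value is at most $C_j\prod_i\|v_i\|_\infty$. The values at zero are $1$ and $\ln N$, which proves (3).

**Approximation.** For a finite class, take $\theta^*$ to be a coordinate vector.

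For $K\in\mathcal K$, let $P=\int_0^\infty e^{F_K^\top t}e^{F_Kt}dt$. Uniformly in $K$, we have $cI\preceq P\preceq CI$ and $F_K^\top P+PF_K=-I$. For a large constant $\mu$, the matrix $Q=I+F_K/\mu$ satisfies
$$Q^\top PQ=P-I/\mu+F_K^\top PF_K/\mu^2\preceq P-I/(2\mu).$$
Hence $\|Q^j\|\le C\lambda^{2j}$ for some $\lambda\in(0,1)$ independent of $K$.

Put $M_0=K_0-K$ and $r=x^K-x^0$. Then $\dot r=F_Kr+BM_0x^0$, or equivalently $r=S(Qr+\mu^{-1}BM_0x^0)$. Iterating this identity gives
$$\Pi z^K=M_0(x^0+r)=\sum_{j\ge0}M_jS^jx^0,\qquad M_j=\mu^{-1}M_0Q^{j-1}BM_0\quad(j\ge1).$$
Here $\|M_j\|\le C\lambda^{2j}$. Set $\theta_j^*=M_j/(R\lambda^j)$, with the constant $R$ large enough that $\|\theta^*\|\le1$. Then $\langle\xi,\theta^*\rangle\le\Psi(\xi)$. Since $z^K=z^0+\mathcal G\Pi z^K$, the omitted tail is at most $C\lambda^{2H}\le C/T$. This proves (4). ∎

## E Proof of Lemma 6

Write $\Delta_sb(t)=b(t)-b(t-s)$. The binomial theorem and the definition of $\varphi$ give
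$$b-\varphi_\epsilon*b=\int_1^2\psi(s)\,\Delta_{\epsilon s}^{2m}b\;ds.$$
Changing variables moves half of the differences onto $f$:
$$\int\langle\Delta_s^{2m}b,f\rangle=\int\langle\Delta_s^mb,\Delta_{-s}^mf\rangle.$$
Applying the fundamental theorem of calculus $m-1$ times gives
$$\|\Delta_s^mf\|_0\le|s|^{m-1}\|\Delta_sf^{(m-1)}\|_0\le|s|^\alpha\|\dot f\|_{\alpha-1}.$$
Likewise, $\|\Delta_s^mb\|_0\le|s|^\alpha\|b\|_\alpha$. For $0\le s\le2\epsilon$, the support of $\Delta_s^mb$ has length at most $T+2m$. Multiplying these bounds proves the lemma. ∎

## F Proof of Lemma 7

Put $\beta=\max\{\alpha-k+1,\frac14\}$, so that $\nu=\max\{\beta-\frac12,0\}$. Write $\sigma_i=\iota_is_i$ and $X(t)=\int_{-\infty}^tq$. We first arrange that $\Pr(\iota_i=1)\ge\frac12$ and that, for every outcome,
$$|X(t)-X(s)|\le CL\delta|t-s|^{\min\{\beta,1\}}\qquad(|t-s|\le1).\tag{11}$$

If $\beta\ge1$, take $\iota_i=1$ and $L=1$. The disjoint bumps have width $\epsilon$ and amplitude of order $\delta\epsilon^{\beta-1}$. Thus $\|q\|_{\beta-1}\le C\delta$, which implies (11).

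**Stopping at every scale.** Suppose $\beta<1$. For each $j\ge0$ with $2^j\epsilon\le1$, partition the indices into consecutive groups of size $2^j$. Let $\Sigma_{i,j}$ be the sum of the $\sigma_{i'}$ with $i'<i$ in the group containing $i$. Define
$$L_j=L\epsilon^{-\nu-1/2}(2^j\epsilon)^\beta\ge1.$$
Set $\iota_i=0$ exactly when $|\Sigma_{i,j}|\ge L_j$ for some $j$.

The $\sigma_i$ are martingale differences, so $\mathbb E\Sigma_{i,j}^2\le2^j$. For $\beta\ne\frac12$, Chebyshev's inequality gives
$$\Pr(\iota_i=0)\le L^{-2}\epsilon^{2\nu}\sum_{j:\,2^j\epsilon\le1}(2^j\epsilon)^{1-2\beta}\le C/L^2.$$
The geometric sum is controlled by its first term if $\beta>\frac12$, and by its last term if $\beta<\frac12$.

For $\beta=\frac12$, we have $L_j=L2^{j/2}$. Azuma's inequality bounds the probability by $2(1+\log_2T)e^{-L^2/2}$. In all cases, a choice of $L$ as in the statement makes it at most $\frac12$.

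Once a group's running sum reaches $L_j$ in absolute value, its remaining terms vanish. Every partial sum in the group therefore has absolute value at most $L_j+1\le2L_j$. Since $X$ is monotone on each block, its oscillation on the group is at most $4L\delta(2^j\epsilon)^\beta$.

If $\epsilon\le t-s\le1$, choose $j$ with $2^j\epsilon\le t-s<2^{j+1}\epsilon$. Three groups cover $[s,t]$, which gives (11). If $0\le t-s<\epsilon$, then $\nu+\frac12\ge\beta$ gives
$$|X(t)-X(s)|\le C\delta\epsilon^{\nu-1/2}(t-s)\le C\delta(t-s)^\beta.$$

**Proof of (i).** Let $\Sigma$ be a sum of $n$ consecutive $\sigma_i$. Orthogonality gives $\mathbb E\Sigma^2\ge n/2$. By conditional symmetry, appending a term to a sum of $j$ terms increases its fourth moment by at most $6j+1$. Hence $\mathbb E\Sigma^4\le3n^2$. Hölder's inequality gives
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge c\sqrt n.$$
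Now use $\int_Uq=\delta\epsilon^{\nu+1/2}\Sigma$ and $|U|=n\epsilon$.

**Proof of (ii) and (iii).** Fix a smooth function $\Gamma$ on $[0,1]$ that equals $s^{k-1}/(k-1)!$ near zero and vanishes near one. Define
$$g(t)=\int_0^1\Gamma(s)q(t-s)\,ds,\qquad g_0(t)=-\int_0^1\Gamma^{(k)}(s)q(t-s)\,ds.$$
These functions are smooth, causal and supported in $[0,T]$. Integration by parts gives $g^{(k)}=q-g_0$, which proves (ii).

Each $g^{(j)}$ with $j<k$, and every derivative of $g_0$, has the form $\int_0^1r(s)q(t-s)\,ds$ for a fixed smooth $r$. Integrating by parts against $X(t)-X(t-s)$ and using (11) bounds this expression by $C_rL\delta$.

If $\beta\ge1$, the identity $g^{(k)}=q-g_0$ gives $\|g^{(k)}\|_{\beta-1}\le CL\delta$. If $\beta<1$, use instead
$$g^{(k-1)}(t)-g^{(k-1)}(s)=X(t)-X(s)-\int_s^tg_0.$$
By (11), this bounds the $\beta$-Hölder quotient by $CL\delta$ for $|t-s|\le1$. The supremum bound covers larger distances.

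In both cases $\|g\|_{k-1+\beta}\le CL\delta$. Since $k-1+\beta\ge\alpha$, this and (11) prove (iii). ∎
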